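# Commuting Directed Dynamic Graphs Are Limits of Temporal Matrix Polynomials, Given Enough Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal polynomial graph neural networks represent a time-varying graph by polynomials of one learned matrix. Their approximation guarantee covers undirected graphs that commute. For directed graphs, commutativity is known to be insufficient from three time steps onward. This paper shows that it becomes exactly sufficient when several channels with the same dependence are modeled jointly. Let $G_1,\dots,G_T$ be real matrices whose Jordan blocks have size at most $\nu$. We prove that they commute if and only if, for some $m\le(18\nu)^{4T}$, the matrices $G_t\otimes I_m$ can be approximated arbitrarily well by polynomials of a single matrix. Here the basis matrix, the order and the coefficients are unrestricted. Algebraically, every commuting tuple has a multiple that is a limit of simultaneously diagonalizable complex tuples. The bound has the right form: for $T\ge3$, some graphs need $\nu^{T/2-1}/(2T^2)$ channels. With one channel, we prove that it is NP-hard to distinguish zero error from an absolute constant error in operator norm, even for 182 commuting, unweighted graphs of bounded degree.

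## 1 Introduction

The variables of a multivariate time series influence one another in ways that change over time. Liu et al. [1] proposed TPGNN, which describes the dependence at time $t$ by a polynomial $\sum_k a_k^{(t)}A^k$ in one learned matrix $A$. They asked how far this representation is from the true dependence. They showed that a suitable $A$ makes the gap vanish when the true graphs are symmetric and commute.

Two questions remain. 1) Influence is usually directed, and it is unclear what the commutative condition means in that case. It is necessary for perfect approximation, and it is sufficient for two matrices [2]. For three or more matrices it is not sufficient [3, 4]. 2) Where the condition fails to suffice, one would like a usable test in its place, at least for separating a zero gap from a substantial one.

We answer the first question by letting each variable carry $m$ channels, such as $m$ measured quantities, which all follow the same graphs. The model treats the resulting $mN$ series as its variables. Repetition leaves the commutators and the generated algebra unchanged, yet we show that it removes every obstruction except non-commutativity. We answer the second question negatively for a single channel, unless P = NP. The contributions are as follows:

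- We prove that commutativity is necessary and sufficient for perfect approximation of directed graphs, given enough channels and an unrestricted basis. For $T\ge3$ and $\nu\ge2$, the worst-case number of channels is $\nu^{\Theta(T)}$ as $\nu^T\to\infty$.
- We prove that the single-channel gap is NP-hard to estimate within an additive constant in operator norm. The constant does not depend on the number of variables.

## 2 Related Works

**Commuting matrices.** Limits of simultaneously diagonalizable tuples are called approximately simultaneously diagonalizable [5], or smoothable. Motzkin and Taussky [2] proved that every commuting complex pair is smoothable. This fails for four matrices of size four [3] and for large triples [4]. Jelisiejew and Šivic [6] classify the components of the commuting variety up to size seven. These works fix the size. Our main theorem extends the Motzkin–Taussky theorem to any number of matrices once the tuple may be repeated. Our lower bound adapts Iarrobino's dimension count [7]. Recent work on almost commuting matrices [8] concerns the self-adjoint case, where this obstruction does not arise.

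**Tensors and complexity.** Smoothability of $(G_t)$ is equivalent to minimal border rank of the tensor with slices $I,G_1,\dots,G_T$ [9, 10]. In that language, commutativity is Strassen's condition [11]. Savings from applying the same matrices to many vectors are familiar in rectangular matrix multiplication [12]. Tensor rank and several related membership problems are NP-hard [13, 14]. Our hardness proof gives a dimension-free form of the method of trivial negative tangents [15, 16]. It also borrows the ideas of parallel drawings [17] and of spectral gaps for commutators [18].

## 3 The Framework

### 3.1 Problem Definition

A dynamic graph is a tuple $G=(G_1,\dots,G_T)$ of real $N\times N$ matrices. A *temporal polynomial* of order $K$ is a tuple $W_t=\sum_{k=0}^Ka_k^{(t)}A^k$, with $A$ and the coefficients real. The gap with $m$ channels is

$$e_m(G)=\inf_W\ \max_t\|W_t-G_t\otimes I_m\|,$$

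where $\|\cdot\|$ is the operator norm and $W$ ranges over temporal polynomials of size $mN$ and any order. *Perfect approximation* means $e_m(G)=0$. Equivalently, the Frobenius error used in [1] has infimum zero.

The basis $A$ is arbitrary and may couple different channels. This differs from the hidden features of [1], which share one $N\times N$ basis.

### 3.2 Why Channels Help

Suppose that $X^2=0$. The block matrix

$$\begin{pmatrix}X&\delta I\\ \delta^3I+2\delta X&X\end{pmatrix}$$

tends to $X\oplus X$ as $\delta\to0$. For $\delta\neq0$ it is similar to $(\delta^2I+2X)\oplus(-\delta^2I)$. An arbitrarily small perturbation has therefore moved the whole nilpotent part into one of the two copies.

We use such moves to arrange that, at every joint eigenvalue, each difficult summand is accompanied by many scalar summands. Enough scalar summands make any nilpotent commuting tuple smoothable.

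## 4 Theoretical Properties

We state the results here and prove them in the Appendix.

**Commutativity is the only obstruction.**

**Theorem 1.** *Let $G$ be a dynamic graph such that every Jordan block of every $G_t$ has size at most $\nu$. The following are equivalent:*

1. *$G_sG_t=G_tG_s$ for all $s,t$.*
2. *$e_m(G)=0$ for some $m\le(18\nu)^{4T}$.*
3. *$e_m(G)=0$ for all sufficiently large $m$.*
4. *$\inf_m e_m(G)=0$.*

*Moreover, every commuting complex tuple with such Jordan blocks is smoothable after repetition, for some $m\le(18\nu)^{4T}$ and for all large $m$.*

Since one may take $\nu\le N$, polynomially many channels suffice for fixed $T$. It also follows that, for commuting $G$ and large $m$, the tensor with slices $I,G_1\otimes I_m,\dots,G_T\otimes I_m$ has complex border rank exactly $mN$. Thus Strassen's necessary condition becomes sufficient after repetition.

**Many channels can be necessary.**

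**Theorem 2.** *For $T\ge3$ and $\nu\ge2$ there are commuting nonnegative integer matrices $G_1,\dots,G_T$ of size $N\le\nu^T$, with $G_t^\nu=0$, such that*

$$e_m(G)=0\quad\Longrightarrow\quad m\ge\frac{\nu^{T/2-1}}{2T^2}.$$

**With one channel, the gap is hard to estimate.**

**Theorem 3.** *There is an absolute constant $\eta>0$ with the following property. Consider dynamic graphs with $T=182$, entries in $\{0,1\}$, $G_sG_t=0$ for all $s,t$, and in- and out-degrees at most 48. It is NP-hard to distinguish:*

- *Yes: $e_1(G)=0$, already with polynomials of order at most 735.*
- *No: $e_1(G)\ge\eta$.*

These graphs have $\nu=2$. By Theorem 1, a bounded number of channels makes each of them perfectly approximable.

## 5 Conclusion

For directed graphs, the commutative condition characterizes perfect approximation once enough channels are modeled jointly. With one channel, even a coarse estimate of the gap is NP-hard.

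**Limitations and future works.** Theorem 1 concerns an infimum, and the coefficients may diverge as the error tends to zero. We do not prove it for the softmax parametrization in [1]. The gap in Theorem 3 is in operator norm. It gives a constant absolute Frobenius error but not a constant relative one. We have not determined the exact exponent between Theorems 1 and 2, or the least $T$ for which a constant-gap hardness result holds.

## A Appendix

### A.1 Preliminaries

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. For tuples, "diagonalizable" means simultaneously diagonalizable. A tuple is *smoothable over $\mathbb F$* if it is a limit of tuples diagonalizable over $\mathbb F$. This property is preserved by similarity, direct sums, limits, and adding scalars to the matrices. We write $0_c$ for the zero tuple of size $c$.

**Lemma 1.** *(a) A real tuple that is diagonalizable over $\mathbb C$, with $r$ distinct joint eigenvalues, is a temporal polynomial of order $r-1$. (b) Every temporal polynomial is smoothable over $\mathbb C$.*

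**Proof.** (a) Choose a real vector $\theta$ such that $\lambda\mapsto\theta\cdot\lambda$ separates the joint eigenvalues of $W$, and put $A=\sum_t\theta_tW_t$. Let $p_t$ be the polynomial of degree less than $r$ with $p_t(\theta\cdot\lambda)=\lambda_t$. The data are invariant under complex conjugation, so $p_t$ is real, and $W_t=p_t(A)$.

(b) Approximate $A$ by diagonalizable matrices. ∎

### A.2 Proof of Theorem 1

Fix integers $\nu\ge1$ and $q\ge2$. Put $\mathcal O=\mathbb F[x]/(x^\nu)$ and $d=\nu+q-1$. In $\mathcal O[z]$ we have

$$(z-x)^d=z^{q-1}h(z),\qquad h(z)=\sum_{i=0}^{\nu-1}\binom di(-x)^iz^{\nu-i}.$$

Let $H\in M_\nu(\mathcal O)$ be multiplication by $z$ on $\mathcal O[z]/(h)$, in the basis $1,z,\dots,z^{\nu-1}$. Since $h$ is homogeneous in $(x,z)$, this ring is graded, with top degree $2\nu-2$. Hence $H^{2\nu}=0$.

**Lemma 2.** *For $\varepsilon>0$ there are matrices $Z_\varepsilon\in M_{qd}(\mathcal O)$ with $Z_\varepsilon\to xI_{qd}$ as $\varepsilon\to0$, such that $Z_\varepsilon$ is similar over $\mathcal O$ to*

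$$\bigoplus_{j=1}^q\big(j\varepsilon I_d+(H\oplus0_{q-1})\big).\tag{1}$$

**Proof.** For $1\le j\le q$ put

$$g_j(z)=h(z-j\varepsilon)\prod_{1\le i\le q,\ i\ne j}(z-i\varepsilon).$$

This is monic of degree $d$ and equals $(z-x)^d+O(\varepsilon)$. Its factors are pairwise coprime modulo the nilpotent $x$, so they are pairwise comaximal. By the Chinese remainder theorem, multiplication by $z$ on $\mathcal O[z]/(g_j)$ is similar to $(j\varepsilon I+H)\oplus\bigoplus_{i\ne j}(i\varepsilon)$. Summing over $j$ and regrouping gives (1).

In the basis $(z-x)^k$, $0\le k<d$, the same operator is $xI+L+O(\varepsilon)$, where $L$ is the lower shift. Conjugate by $\operatorname{diag}(1,\delta,\dots,\delta^{d-1})$ with $\delta=\varepsilon^{1/d}$. The result is $xI+\delta L+O(\varepsilon\delta^{1-d})=xI+O(\delta)$. Let $Z_\varepsilon$ be the direct sum of these $q$ matrices. ∎

**Lemma 3.** *Let $X$ be a commuting tuple on a space $J$ that is generated, as a module, by $n$ vectors. Suppose that $X_t^\kappa=0$ for $t\in S$ and $X_t=0$ for $t\notin S$. Then $X\oplus0_c$ is smoothable over $\mathbb F$ for every $c\ge n\kappa^{|S|}$.*

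**Proof.** The module $J$ is a quotient of

$$F=\big(\mathbb F[z_t:t\in S]/(z_t^\kappa:t\in S)\big)^{n}.$$

Replacing each $z_t^\kappa$ by $\prod_{i=1}^\kappa(z_t-i\varepsilon)$ shows that $F$ is smoothable.

Let $c_0\le n\kappa^{|S|}$ be the dimension of the kernel of $F\to J$. Choose a basis of the kernel in which all the operators are strictly upper triangular, and extend it to a basis of $F$. Conjugate by $\operatorname{diag}(\delta^{c_0},\dots,\delta,1,\dots,1)$. As $\delta\to0$, the first $c_0$ rows tend to zero and the quotient block is unchanged. So $0_{c_0}\oplus X$ is smoothable. Add further zero summands. ∎

Let $\mathcal M(T,\nu)$ be the set of $m\ge1$ such that, over both fields, $X\otimes I_m$ is smoothable for every commuting $T$-tuple with $X_t^\nu=0$. This set is closed under addition. A single nilpotent matrix is smoothable, by perturbing the diagonal of its triangular form. So $\mathcal M(1,\nu)$ contains every positive integer.

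**Lemma 4.** *If $T\ge2$, $q>8\nu$ and $m'\in\mathcal M(\lfloor T/2\rfloor,2\nu)$, then $(qd)^Tm'\in\mathcal M(T,\nu)$.*

**Proof.** Let $X$ act on $V=\mathbb F^n$. On $V\otimes(\mathbb F^{qd})^{\otimes T}$, define $Z_t$ by substituting $X_t$ for $x$ in $Z_\varepsilon$, acting on $V$ and on the $t$-th factor. Then $Z_t\to X_t\otimes I$ as $\varepsilon\to0$.

Any two matrices over $\mathcal O$ substituted in this way for different indices $t$ commute. Indeed, their entries commute and they act on different factors. We may therefore apply the similarities of Lemma 2 for all $t$ at once. This shows that $Z$ is similar to a direct sum of $q^T$ scalar translates of

$$\mathcal J=\bigoplus_{S\subseteq\{1,\dots,T\}}J_S^{\oplus(q-1)^{T-|S|}}.$$

Here $J_S=V\otimes(\mathbb F^\nu)^{\otimes S}$. Its $t$-th operator is $H(X_t)$ for $t\in S$ and zero otherwise. Since $H$ is a companion matrix, $J_S$ is generated by the $n$-dimensional space $V\otimes1\otimes\dots\otimes1$. Its operators have zero $2\nu$-th powers.

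The summands with $S=\emptyset$ form a zero tuple of size $n(q-1)^T$. By Lemma 3, all the summands with $|S|>T/2$ become smoothable after adding zero tuples of total size

$$\sum_{|S|>T/2}(q-1)^{T-|S|}\,n(2\nu)^{|S|}\le n(q-1)^T\cdot2^T\cdot4^{-T/2}=n(q-1)^T.$$

So these two groups of summands together are smoothable.

Every remaining $J_S$ has at most $\lfloor T/2\rfloor$ nonzero operators, so $J_S^{\oplus m'}$ is smoothable. Hence $\mathcal J^{\oplus m'}$ is smoothable, and so is $Z\otimes I_{m'}$. Let $\varepsilon\to0$. ∎

**Proof of Theorem 1.** Take $q=8\nu+1$, so that $qd\le(9\nu)^2$. Iterating Lemma 4 gives an element of $\mathcal M(T,\nu)$ that is at most

$$\prod_{k\ge0}(9\cdot2^k\nu)^{2T/2^k}=(18\nu)^{4T}.$$

Next we show, by induction on $T$, that for each prime $p$ some element of $\mathcal M(T,\nu)$ is not divisible by $p$. Increasing $\nu$ only shrinks the set, so assume that $\nu$ is odd. Choose $q>8\nu$ with $q\not\equiv0$ and $q\not\equiv1-\nu\pmod p$. For $p=2$, both conditions say that $q$ is odd. Then $p\nmid qd$, and Lemma 4 completes the induction. Thus the additive semigroup $\mathcal M(T,\nu)$ has greatest common divisor 1, and it contains all large integers.

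Let $m\in\mathcal M(T,\nu)$. A commuting complex tuple splits into joint generalized eigenspaces. On each of them it is a scalar translate of a tuple with $X_t^\nu=0$. This proves the last assertion of the theorem.

A commuting real tuple splits into real summands of that kind and, for each conjugate pair of joint eigenvalues, a complex summand regarded as a real space. A diagonalizable complex tuple, regarded as real, is diagonalizable over $\mathbb C$. Hence $G\otimes I_m$ is a limit of real tuples diagonalizable over $\mathbb C$. Lemma 1(a) gives $e_m(G)=0$.

So statement 1 implies statements 2 and 3, and each of these implies statement 4. Finally, the matrices of a temporal polynomial commute. With $g=\max_t\|G_t\|$, this gives $\|[G_s,G_t]\|\le4g\,e_m(G)+2e_m(G)^2$. So statement 4 implies statement 1. ∎

### A.3 Proof of Theorem 2

The algebra $\mathbb C[x_1,\dots,x_T]/(x_1^\nu,\dots,x_T^\nu)$ has $\nu^T$ monomials in at most $T\nu$ degrees. Let $s\ge1$ be a degree with the most monomials, say $h\ge\nu^{T-1}/T$ of them. Split these into $\lfloor h/2\rfloor$ monomials $u$ and $\lceil h/2\rceil$ monomials $v$.

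For $c=(c_{uv})\in\mathbb C^{\lfloor h^2/4\rfloor}$, divide by the ideal spanned by all $u-\sum_vc_{uv}v$ and all monomials of degree greater than $s$. The quotient has a fixed monomial basis of size $N\le\nu^T$. Its multiplication matrices $G_t(c)$ commute, satisfy $G_t(c)^\nu=0$, and have entries among $0$, $1$ and the $c_{uv}$.

Put $D=mN$. The diagonalizable complex tuples of size $D$ form a constructible set of dimension at most $D^2-D+TD$. Their Euclidean closure $\mathcal P$ is therefore a variety of at most this dimension. Let $\mathcal C_m$ be the variety of those $c$ with $G(c)\otimes I_m\in\mathcal P$. Consider the map

$$(g,c)\mapsto\big(g(G(c)\otimes I_m)g^{-1},\ g(1\otimes e_1),\dots,g(1\otimes e_m)\big)$$

from $GL_D\times\mathcal C_m$ to $\mathcal P\times(\mathbb C^D)^m$. It is injective. The annihilating ideal of the tuple determines $c$. The vectors $1\otimes e_i$ generate the module, so their images then determine $g$. Comparing dimensions gives

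$$\dim\mathcal C_m\le m(m+T-1)N.$$

For finitely many $m$ this bound is less than $\lfloor h^2/4\rfloor$, and those $\mathcal C_m$ are proper subvarieties. Choose a nonnegative integer point $c$ outside their union.

If $e_m(G(c))=0$, then $c\in\mathcal C_m$ by Lemma 1(b). Hence $m(m+T-1)N\ge\lfloor h^2/4\rfloor$, and

$$T^2m^2\nu^T\ge m(m+T)N\ge\frac{h^2}4\ge\frac{\nu^{2T-2}}{4T^2}.\qquad∎$$

### A.4 A Hard Matrix Equation

From here on, $\lesssim$ and $O(\cdot)$ hide absolute constants. Matrix errors are in Frobenius norm, and $\|\cdot\|_1$ is the trace norm. We use three published facts.

- For some $\gamma>0$, it is NP-hard to distinguish satisfiable 3CNF formulas (Yes) from those in which every assignment violates at least a $\gamma$ fraction of the clauses (No). This holds even if each variable occurs exactly five times [19].
- Bounded-degree graphs with edge expansion bounded below can be constructed in polynomial time on any number of vertices [20].
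- In every unitary representation of $SL_2(\mathbb F_p)$, the distance from a vector $y$ to the invariant vectors is $\lesssim\max_i\|g_iy-y\|$. Here $g_1,g_2$ are the two elementary matrices with off-diagonal entry 1. This follows from Selberg's theorem [21, Section 4.4].

**Lemma 5.** *From such a formula one can construct, in polynomial time, forms $q_j=(\ell_1-\ell_2)(\ell_3-\ell_4)$ in variables $x_1,\dots,x_k$, where each $\ell$ is a literal $\pm x_i$. Each variable occurs at least once and $O(1)$ times. In the Yes case the forms have a common zero in $\{\pm1\}^k$. In the No case,*

$$\|x\|_2^2\lesssim\sum_j|q_j(x)|\qquad\text{for all }x\in\mathbb C^k.$$

**Proof.** For the $j$-th clause $a\vee b\vee c$, introduce variables $w_j,f_j$ and the forms $(a+b)(b+w_j)$ and $(c-w_j)(c+f_j)$. For values $\pm1$, some choice of $w_j$ makes both vanish exactly when $a,b,c,f_j$ are not all equal. Add $(f_j-f_{j'})^2$ along an expander on the clauses. Add $(x_i-x_{i'})(x_i+x_{i'})$ along an expander on all $k$ variables. A satisfying assignment gives a common zero, with $f_j=-1$ representing false.

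Consider the No case. Suppose that $r$ forms are nonzero at a sign vector. By expansion, all but $O(r)$ of the $f_j$ agree. After a global sign change, the vector satisfies all but $O(r)$ clauses. Hence $r\gtrsim k$.

For complex $x$, put $\Delta=\sum_j|q_j(x)|$. Edge expansion, in its $\ell^1$ form, gives $\sigma\in\mathbb C$ with $\sum_i|x_i^2-\sigma^2|\lesssim\Delta$. Choose signs $s_i$ minimizing $\delta_i=|x_i-s_i\sigma|$. Both $\delta_i^2$ and $|\sigma|\delta_i$ are at most $|x_i^2-\sigma^2|$. Therefore

$$k|\sigma|^2\lesssim\sum_j|q_j(\sigma s)|\lesssim\Delta+\sum_i(\delta_i^2+|\sigma|\delta_i)\lesssim\Delta.$$

It follows that $\|x\|_2^2\le k|\sigma|^2+\sum_i|x_i^2-\sigma^2|\lesssim\Delta$. ∎

Give each form four *slots* carrying its literals, and four mirror slots carrying their negatives. Let $\kappa\ge3$ be minimal such that $2^{\kappa+1}$ is at least the number of slots. Choose a prime $2^{\kappa+1}<p<2^{\kappa+2}$ and put $b=p+1$. Add mirror pairs, spread evenly over the variables, until there are $b$ slots. Each literal then occupies between 1 and $O(1)$ slots.

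Assign to the slots $\omega$ distinct nonzero words $c_\omega$ of the binary second-order Reed–Muller code of length $2^\kappa$. Its dimension is $1+\kappa+\binom\kappa2$, so there are enough words. Their weights and mutual distances are at least $2^{\kappa-2}\ge b/16$. With $E_{ij}$ the matrix units, put $L_\omega=\sum_{j\le2^\kappa}c_\omega(j)E_{j,j+b/2}$.

Let $n=b^2$. On $\mathbb R^b\otimes\mathbb R^b$, with the first factor indexed by slots, define:

- $\Pi_1,\Pi_2$: the actions of $g_1,g_2$ on the second factor, indexed by the projective line over $\mathbb F_p$.
- $\Theta=\bigoplus_\omega(I+L_\omega)$.
- $\Phi$: the exchange of the two factors.
- $C$: a permutation that cycles the slots of each literal.
- $F$: the exchange of mirror slots.
- $V$: the matrix $(I+E_{12})\pi$ on the four slots of each form, where $\pi=(13)(24)$, and the identity on other slots.

The last three act on the first factor only. Each of these matrices $U$ has entries in $\{0,1\}$, row and column sums at most 2, and $\|U^{\pm1}\|\le2$. Put

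$$\mathcal G=\{I,\Pi_1,\Pi_2,\Theta,\Phi\},\qquad\mathcal U=\{I,\Pi_1,\Pi_2,\Theta,C\}.$$

**Lemma 6.**

*(a) Every $Y\in M_n(\mathbb C)$ is within $O\big(\sum_{U\in\mathcal G}\|[U,Y]\|_F\big)$ of a scalar matrix.*

*(b) In the Yes case, some real $Y$ with $Y^2=I$ commutes with $\mathcal U$ and with $VYV^{-1}$, and satisfies $FY=-YF$.*

*(c) In the No case, every $Y\in M_n(\mathbb C)$ satisfies*

$$\|Y\|_F^2\lesssim\rho^2+\|[Y,VYV^{-1}]\|_1,\qquad\rho=\sum_{U\in\mathcal U}\|[U,Y]\|_F+\|FY+YF\|_F.$$

**Proof.** Let $\rho_0$ be the sum of $\|[U,Y]\|_F$ over $U=\Pi_1,\Pi_2,\Theta$. The action on the projective line is doubly transitive. By the spectral gap, a change of size $O(\rho_0)$ makes every block $Y_{\omega\omega'}$ of the form $\alpha I+\beta J/b$, where $J$ is the all-ones matrix. The corresponding block of $[\Theta,Y]$ is

$$\alpha(L_\omega-L_{\omega'})+\beta(L_\omega J-JL_{\omega'})/b.$$

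Its first $b/2$ columns contain at least $b^2/32$ entries equal to $\beta/b$. Since $\|J/b\|_F=1$, all the $\beta$ terms together have size $O(\rho_0)$. For $\omega\ne\omega'$ we have $\|L_\omega-L_{\omega'}\|_F^2\ge b/16$, so the off-diagonal $\alpha$ terms also have total size $O(\rho_0)$. Thus $Y=y\otimes I+O(\rho_0)$ with $y$ diagonal.

Part (a) follows from $\|y\otimes I-I\otimes y\|_F^2=2\|(y-\bar yI)\otimes I\|_F^2$, where $\bar y$ is the mean diagonal entry.

Let $Y(x)=y\otimes I$, where $y$ lists the values at $x$ of the literals in the slots. On the slots of $q_j$, the commutator $[Y(x),VY(x)V^{-1}]$ equals $-q_j(x)E_{12}\otimes I$, and it vanishes elsewhere. This proves (b), and shows that the commutator has trace norm $b\sum_j|q_j(x)|$.

For (c), the cycles of $C$ have bounded length, so the terms involving $C$ and $F$ give $Y=Y(x)+O(\rho)$ for some $x$. By Lemma 5,

$$\|Y(x)\|_F^2\lesssim b\|x\|_2^2\lesssim b\sum_j|q_j(x)|\lesssim\|[Y,VYV^{-1}]\|_1+\rho\|Y\|_F+\rho^2.$$

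The arithmetic–geometric mean inequality absorbs the middle term. ∎

### A.5 Proof of Theorem 3

Put $E=\mathbb R^T$. We regard a tuple $X$ as an $E$-valued matrix and write $X(\varphi)=\sum_t\varphi_tX_t$ for a functional $\varphi$ on $E$. Define

$$(X\wedge X')(\varphi,\psi)=X(\varphi)X'(\psi)-X(\psi)X'(\varphi).$$

A tuple commutes exactly when $X\wedge X=0$. Norms of tuples are summed over coordinates.

**Construction.** Take four *hubs* $o,u,v,w$, and let $E_0$ be the span of the first two basis vectors $e_1,e_2$ of $E$. A *bar* $(a,a',\zeta,U)$ consists of two hubs, a direction in $E_0$, and a matrix. We use the following 18 bars. The last column is needed only in the Yes case, with $Y$ from Lemma 6(b).

| Hubs $a,a'$ | $\zeta$ | $U$ | $\Lambda$ |
|---|---|---|---|
| $o,u$ | $e_1$ | each $U\in\mathcal G$ | $U^{-1}YU$ |
| $o,v$ | $e_2$ | each $U\in\mathcal G$ | $U^{-1}YU$ |
| $u,v$ | $e_1-e_2$ | each $U\in\mathcal U$ | $-Y$ |
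| $u,v$ | $e_1+e_2$ | $F$ | $-Y$ |
| $u,w$ | $e_2$ | $I$ | $VYV^{-1}$ |
| $v,w$ | $e_1$ | $V$ | $V^{-1}YV$ |

Replace each bar by two paths $a=v_0,v_1,\dots,v_6=a'$ with new interior vertices. Odd vertices are *sources* and even vertices are *sinks*. Give each path five basis vectors $f_1,\dots,f_5$ of $E$ used nowhere else. Let $f_0$ and $f_6$ be the positive and negative parts of $\zeta$.

The $j$-th edge has the *label* $z_j=f_{j-1}+f_j$, so that $\sum_j(-1)^{j-1}z_j=\zeta$. The sixth edge carries the matrix $U$, and the other edges carry $I$. In total there are 184 vertices and $T=2+36\cdot5=182$ basis vectors. The graph and its labels do not depend on the formula.

Give each vertex a copy of $\mathbb R^n$. For a sink $r$ adjacent to a source $c$, let $B_{rc}=z_{rc}U_{rc}$ be the label times the matrix of their edge. All other blocks of $B$ are zero. Listing sources first, put

$$G=\begin{pmatrix}0&0\\B&0\end{pmatrix}.$$

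Its entries are in $\{0,1\}$, and all products $G_sG_t$ vanish. Each vertex meets at most 24 edges, so the degrees are at most 48. The construction takes polynomial time.

Let $E_a$ be the span of the labels at a vertex $a$. We will use the following property.

(I) *For any set of at most three vertices, other than three sources, the labels of the edges meeting it are independent modulo $E_0$.*

To see this, note that different paths use different new basis vectors. The only relation modulo $E_0$ on one path involves all six labels. Three vertices cover all six edges only if they are $v_1,v_3,v_5$.

**Lemma 7.** *In the Yes case, $G$ is a limit of temporal polynomials of order at most 735.*

**Proof.** Put $D_o=0$, $D_u=Ye_1$, $D_v=Ye_2$ and $D_w=Ye_1+VYV^{-1}e_2$. For each bar, the matrix $\Lambda$ in the table satisfies

$$U^{-1}D_{a'}U-D_a=\Lambda\zeta,\qquad\Lambda^2=I,\qquad[\Lambda,D_a]=0.$$

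On its paths, put $D_{v_j}=D_a+\Lambda\sum_{i\le j}(-1)^{i-1}z_i$ for $1\le j\le5$. Every edge then satisfies

$$U_{rc}D_c-D_rU_{rc}=z_{rc}U_{rc}\Lambda.$$

Define $M_{rc}=U_{rc}\Lambda$ on edges and $M_{rc}=0$ elsewhere. Write $D=D_0\oplus D_1$ for the block-diagonal tuple, split into sources and sinks. Multiplying the edge identity on the right by $\Lambda$ gives $MD_0-D_1M=B$. Hence

$$G+\varepsilon D=\begin{pmatrix}I&0\\M/\varepsilon&I\end{pmatrix}\varepsilon D\begin{pmatrix}I&0\\M/\varepsilon&I\end{pmatrix}^{-1}.$$

The matrices at each vertex are linear combinations of at most two commuting real involutions. So $D$ is diagonalizable with at most $4\cdot184=736$ joint eigenvalues. Apply Lemma 1(a) and let $\varepsilon\to0$. ∎

For the No case, we first analyze the linear part of the commutation equations. Below, $P,Q,R$ denote the upper-left, upper-right and lower-right blocks of a complex tuple. Functionals are taken from fixed bases of fixed subspaces, so their norms are bounded. We repeatedly use $(E'\cap E'')^\perp=E'^\perp+E''^\perp$.

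**Lemma 8.** *(a) $\|Q\|_1\lesssim\|B\wedge Q\|_1$.*

*(b) Put $\tau=\|P\|_F+\|R\|_F$ and $\rho=\|B\wedge P+R\wedge B\|_F$. There are a matrix $S$ and a block-diagonal tuple $D=D_0\oplus D_1$, both of size $O(\tau)$, such that*

$$P-SB=D_0+O(\rho),\qquad R+BS=D_1+O(\rho).$$

*Moreover, for every edge,*

$$D_r(\psi)U_{rc}=U_{rc}D_c(\psi)+O(\rho)\qquad\text{whenever }\psi(z_{rc})=0.\tag2$$

**Proof.** (a) Fix an edge $rc$. Choose $\varphi$ equal to 1 on $z_{rc}$ and 0 on the other labels at $r$. For $\psi\in E_r^\perp$, block row $r$ of $(B\wedge Q)(\varphi,\psi)$ is $U_{rc}$ times block row $c$ of $Q(\psi)$. The source $c$ has two neighbors $r,\tilde r$, and $E_r\cap E_{\tilde r}=0$ by (I). So these identities control $Q(\psi)$ for every $\psi$.

(b) Put $\mathcal K=B\wedge P+R\wedge B$. For a sink $r$ and a source $c$, the labels at $r$ or $c$ are independent. Call a functional *dual* to one of these labels if it is 1 on that label and 0 on the others.

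Fix sources $c'\ne c$ and a neighbor $r$ of $c'$. For $\varphi$ dual to $z_{rc'}$ and $\psi\in(E_r+E_c)^\perp$,

$$\mathcal K_{rc}(\varphi,\psi)=U_{rc'}P_{c'c}(\psi).$$

For the two neighbors $r,\tilde r$ of $c'$, property (I) gives $(E_r+E_c)\cap(E_{\tilde r}+E_c)=E_c$. Thus $P_{c'c}$ is within $O(\rho)$ of an $E_c$-valued matrix.

Similarly, fix sinks $r'\ne r$ and a neighbor $c$ of $r'$. For $\varphi$ dual to $z_{r'c}$ and $\psi\in(E_r+E_c)^\perp$, we get $\mathcal K_{rc}(\varphi,\psi)=-R_{rr'}(\psi)U_{r'c}$. Using two neighbors of $r'$ shows that $R_{rr'}$ is within $O(\rho)$ of an $E_r$-valued matrix.

After a change of size $O(\rho)$, we may therefore write the off-diagonal blocks as

$$P_{c'c}=\sum_{r'\sim c}z_{r'c}\,S^{c}_{c'r'}U_{r'c},\qquad R_{rr'}=-\sum_{c'\sim r}z_{rc'}\,U_{rc'}S^{r}_{c'r'},$$

where $\sim$ denotes adjacency.

Fix $c'$ and $r'$. Take any $r\sim c'$ with $r\ne r'$, and any $c\sim r'$ with $c\ne c'$. Both exist because every vertex has degree at least two. For $\varphi$ dual to $z_{rc'}$ and $\psi$ dual to $z_{r'c}$,

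$$\mathcal K_{rc}(\varphi,\psi)=U_{rc'}\big(S^{c}_{c'r'}-S^{r}_{c'r'}\big)U_{r'c}.$$

So all the matrices $S^{c}_{c'r'}$ and $S^{r}_{c'r'}$ agree up to $O(\rho)$. Let $S_{c'r'}$ be one of them. Then $\|S\|_F\lesssim\tau$, and the off-diagonal blocks of $P-SB$ and $R+BS$ are $O(\rho)$. Let $D$ consist of the diagonal blocks.

Since $B\wedge SB=BS\wedge B$, we have $B\wedge D_0+D_1\wedge B=O(\rho)$. Evaluating its block $rc$ at $\varphi(z_{rc})=1$ and $\psi(z_{rc})=0$ gives (2). ∎

**Proof of Theorem 3.** Lemma 7 handles the Yes case. In the No case, suppose that $e_1(G)<\eta$, where $\eta$ is a small absolute constant. By Lemma 1(b), there is a diagonalizable complex tuple

$$X=\begin{pmatrix}P&Q\\B'&R\end{pmatrix}\qquad\text{with}\qquad\|B'_t-B_t\|\le\eta\ \text{ for all }t.$$

Its commutation gives

$$B'\wedge P+R\wedge B'=0,\qquad B'\wedge Q+R\wedge R=0.\tag3$$

*Step 1: normalization.* We may conjugate $X$ by $\begin{pmatrix}I&-S\\0&I\end{pmatrix}$ and subtract a scalar tuple $\lambda$. This preserves diagonalizability, the block $B'$, and (3). It replaces $(P,R)$ by $(P-SB'-\lambda,\ R+B'S-\lambda)$. These pairs form an affine space, so we may assume that $\tau=\|P\|_F+\|R\|_F$ is minimal. We will show that $\tau=0$.

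By (3), Lemma 8(b) applies with $\rho\lesssim\eta\tau$. Conjugate by the resulting $S$, keeping the names of the blocks and the number $\tau$. Write $\approx$ for equality up to $O(\eta\tau)$. Then $P\approx D_0$, $R\approx D_1$ and $\|D\|_F\lesssim\tau$.

*Step 2: the linear equations.* Chain (2) along each of the two paths of a bar. The spans of their labels intersect exactly in $\mathbb R\zeta$. Hence

$$D_{a'}(\psi)\approx UD_a(\psi)U^{-1}\qquad\text{whenever }\psi(\zeta)=0.\tag4$$

Since $I\in\mathcal G$, the bars at $o$ give $[U,D_o(\psi)]\approx0$ for all $U\in\mathcal G$, provided that $\psi(e_1)=0$ or $\psi(e_2)=0$. These functionals span the dual of $E$. By Lemma 6(a), $D_o$ is approximately scalar. Subtract this scalar tuple, whose size is $O(\tau)$, from $X$ and from $D$.

Now $D_o\approx0$. Equation (4) gives $D_u\approx Ye_1$ and $D_v\approx Y'e_2$ for some $Y,Y'$ of size $O(\tau)$. The bars from $u$ to $v$ give

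$$Y'\approx Y,\qquad[U,Y]\approx0\ \ (U\in\mathcal U),\qquad FY+YF\approx0.$$

The last two bars give $D_w\approx Ye_1+VYV^{-1}e_2$.

*Step 3: the quadratic equation.* Lemma 8(a) and (3) yield

$$\|Q\|_1\lesssim\|B\wedge Q\|_1\lesssim\tau^2+\eta\|Q\|_1.$$

For small $\eta$, this gives $\|Q\|_1\lesssim\tau^2$. Using (3) again,

$$\|B\wedge Q+D_1\wedge D_1\|_1\lesssim\eta\tau^2.$$

By (I), $E_w\cap E_0=0$. Choose $\varphi,\psi\in E_w^\perp$ that restrict on $E_0$ to the basis dual to $e_1,e_2$. Block row $w$ of $(B\wedge Q)(\varphi,\psi)$ vanishes. The $(w,w)$ block therefore gives

$$\|[Y,VYV^{-1}]\|_1\lesssim\eta\tau^2.$$

By Lemma 6(c), $\|Y\|_F\lesssim\sqrt\eta\,\tau$.

*Step 4: contradiction.* All four hub blocks of $D$ are now $O(\sqrt\eta\,\tau)$. For an interior vertex $v_j$, chaining (2) from either end of its path gives the same bound on $D_{v_j}(\psi)$, whenever $\psi$ annihilates $z_1,\dots,z_j$ or annihilates $z_{j+1},\dots,z_6$. The six labels are independent in $E$ because $\zeta\ne0$. So these functionals span the dual of $E$, and $\|D\|_F\lesssim\sqrt\eta\,\tau$.

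Minimality now gives $\tau\lesssim\sqrt\eta\,\tau$. For small $\eta$ this forces $\tau=0$, and then $P$, $Q$ and $R$ all vanish. Each $X_t$ is thus both nilpotent and diagonalizable, so $B'=0$. This is impossible for $\eta<1$, because $B$ has an entry equal to 1. Hence $e_1(G)\ge\eta$. ∎
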